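# Multiplicative Refinements of Submodularity in Load Sharing and Threshold Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Load sharing models describe healthcare associated infections by tracking pathogen on people and surfaces. A dose response function $p$ turns load into a probability of infection. Jang et al. (2023) proved that the expected number of infections is submodular in the source set when $p$ is concave. We show that this is the weakest member, $\theta=0$, of a family of inequalities indexed by $\theta\in[0,1]$. If $\theta>0$ and $1-\theta p$ is log-convex, then $1-\theta\alpha$ is log-supermodular in the source set, where $\alpha$ is any person's infection probability. When $p(0)=0$, this condition on $p$ is also necessary.

We prove a corresponding theorem for general threshold networks, which strengthens the Mossel–Roch theorem. For $0<\theta<1$, it requires a stronger local condition at nodes on directed cycles. We also show that the family is complete: no other continuous increasing rescaling of probabilities turns concavity of every dose response into submodularity of the infection probabilities. Finally, we seek a smallest source set that misses each observed case with probability at most $\delta$, allowing the algorithm $2\delta$. If $1-p$ is log-convex, the approximation factor grows only as $\ln\ln(1/\delta)$. For general concave $p$, improving on $\ln(1/\delta)$ by a constant factor is NP-hard.

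## Introduction

Healthcare associated infections (HAIs) spread through shared surfaces as well as personal contact. Load sharing models capture both routes. Jang et al. (2023) studied how to find the sources of an outbreak in these models. Let $\alpha(v,S)$ be the probability that person $v$ is infected when the source set is $S$. Given the observed cases $Pos$ and the remaining people $Neg$, they look for $S$ with large $g(S)=\sum_{v\in Pos}\alpha(v,S)$ and small $f(S)=\sum_{v\in Neg}\alpha(v,S)$. Their main theorem (their Theorem 2) says that these functions are monotone and submodular for every concave dose response.

This is a local-to-global statement of the kind proved by Mossel and Roch (2010) for threshold networks. Chen et al. (2022) extended the Mossel–Roch theorem to differences of every order on acyclic networks, and Chen (2026) did so on all networks. These results determine the *signs* of the differences of $\alpha$. They allow the effects of two sources to have no overlap at all, even when the dose response is strictly concave. We therefore ask the following question.

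> **OVERLAP (informal)**
> How much must the effects of two source sets overlap? In particular, for which increasing $\psi$ does concavity of $\psi\circ p$ force submodularity of $\psi(\alpha(v,\cdot))$?

Our contributions are the following.

- **Stronger submodularity result:** If $\theta\in(0,1]$ and $1-\theta p$ is log-convex, the overlap of two source sets at a person is at least $\theta$ times the product of their marginal effects (Theorem 2). The constant does not decay with the size of the network or the time horizon.
- **Arbitrary networks:** The inequality passes from local to global in threshold networks (Theorem 3). Nodes on cycles need an extra hypothesis when $0<\theta<1$, and none when $\theta\in\{0,1\}$. The theorem contains both the Mossel–Roch theorem and an avoidance inequality of van den Berg, Häggström, and Kahn (2006) for percolation.
- **Completeness:** Among continuous strictly increasing $\psi$ with $\psi(0)=0$, the answers to OVERLAP are exactly the positive multiples of $u$ and of $-\ln(1-\theta u)$, $0<\theta\le1$. For differences of order three or more, only linear $\psi$ remain (Theorem 4).
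- **Algorithmic consequence:** For log-convex $1-p$, a bicriteria greedy algorithm has an approximation factor whose dependence on the miss probability is exponentially better than concavity alone permits (Theorems 1 and 5).

The endpoint $\theta=1$ on *acyclic* networks, which includes that endpoint of Theorem 2(a,b), can also be obtained by iterating a computation of Liggett (2006). The new structural results are the range $0<\theta<1$, the extension to cyclic networks with general local functions for $0<\theta\le1$, and the classification. Proofs are in the Technical Appendix.

## Background

### Load sharing model

The nodes of a temporal contact network are people and locations. Their loads evolve by

$$\mathbf L(t+1)=\mathbf A(t)\,\mathbf L(t)+q\,\mathbf I(t). \tag{1}$$

The nonnegative matrix $\mathbf A(t)$ removes a fraction $d$ of every load and moves a fraction $\rho_{x,y}$ from $x$ to $y$ along each contact at time $t$. The outgoing fractions at a node sum to at most $1-d$. Given the past, the infection indicators $I_y(t)$ are independent. They equal $1$ with probability $p(L_y(t))$ for a person and are $0$ for a location. Here $p:[0,\infty)\to[0,1]$ is the dose response and $q>0$ is the amount shed.

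Sources are chosen from a set $C$ of candidates. Loads start at zero, and a chosen source receives a fixed load at a fixed time. A person $v$ counts as infected if $I_v(t)=1$ for some $t$ in a prescribed set of times, such as one day or the observation window.

Call $p$ **$0$-concave** if it is concave. For $\theta\in(0,1]$, call it **$\theta$-concave** if $1-\theta p$ is log-convex. Every such $p$ is concave, and hence nondecreasing.

- The exponential response $1-e^{-\pi z}$ is $1$-concave. So are its mixtures over $\pi$, including the beta-Poisson response.
- For $0<\theta<1$, the response $\min\{1,(1-e^{-\pi z})/\theta\}$ is $\theta$-concave, and no larger parameter works.
- The truncated linear response $\min\{\pi z,1\}$ is only $0$-concave.

### A scale of submodularity conditions

For a set function $F$, put

$$\Gamma_F(A,B)=F(A)+F(B)-F(A\cup B)-F(A\cap B),$$
$$\Pi_F(A,B)=\big(F(A)-F(A\cap B)\big)\big(F(B)-F(A\cap B)\big).$$

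Thus $\Gamma_F$ is the overlap and $\Pi_F$ is the product of the marginal effects. A monotone $F:2^V\to[0,1]$ is **$\theta$-submodular** if, for all $A,B$,

$$\big(1-\theta F(A\cap B)\big)\,\Gamma_F(A,B)\ \ge\ \theta\,\Pi_F(A,B). \tag{2}$$

For $\theta=0$ this is submodularity, and the condition becomes stronger as $\theta$ grows. For $\theta>0$, expanding the products shows that (2) is equivalent to

$$H(A)H(B)\le H(A\cup B)H(A\cap B),\qquad H=1-\theta F. \tag{3}$$

A function $H$ satisfying (3) is *log-supermodular*. Equivalently, $\psi_\theta\circ F$ is submodular, where

$$\psi_\theta(u)=-\theta^{-1}\ln(1-\theta u),\qquad \psi_0(u)=u,\qquad\psi_1(1)=\infty .$$

We call a monotone $F$ **conditionally $\theta$-submodular** if (2) holds with $1-F(A\cap B)$ in place of $1-\theta F(A\cap B)$. This implies $\theta$-submodularity, and the two notions coincide for $\theta\in\{0,1\}$.

Following Chen et al. (2022), a set function is *AD-$k$* if its differences of order $j$, multiplied by $(-1)^{j+1}$, are nonnegative for $1\le j\le k$. These conditions do not imply (2) for any $\theta>0$. For example, $F(S)=|S|/|V|$ is AD-$k$ for all $k$ but has $\Gamma_F=0$.

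### Threshold networks

A threshold network (Kempe, Kleinberg, and Tardos 2003) consists of a finite set $V$ and monotone local functions $p_v:2^V\to[0,1]$, where $p_v$ does not depend on $v$. Each node draws an independent threshold $U_v$, uniform on $(0,1]$. Starting from $X=S$, a node $v$ joins $X$ once $p_v(X)\ge U_v$. The final set $X(S)$ does not depend on the order of these steps.

There is an arc $u\to v$ if $p_v$ depends on $u$. A node with $p_v\equiv0$ is an *input*. In this setting we write $\alpha(v,S)=\Pr[v\in X(S)]$.

## Problem Formulations

### Explaining every observed case

A large value of $g(S)$ can leave individual cases unexplained. The following formulation asks for a reliable explanation of each one. It does not penalize infections in $Neg$.

> **SD-COVER**
> Given a load sharing instance, a nonempty set $Pos$, and $\delta\in(0,1/4]$, find a smallest $S\subseteq C$ with $\alpha(v,S)\ge1-\delta$ for all $v\in Pos$.

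We assume feasibility and write $\mathrm{OPT}$ for the optimal size. A *relaxed solution* satisfies $\alpha(v,S)\ge1-2\delta$ for all $v\in Pos$.

### Intractability under concavity alone

Submodularity and the usual greedy analysis (Wolsey 1982) give a relaxed solution of size $O(\ln(|Pos|/\delta))\cdot\mathrm{OPT}$. A routine reduction shows that concavity allows no better dependence on $\delta$.

**Theorem 1.** *Let $p(z)=\min\{z,1\}$ and $\varepsilon\in(0,1)$. It is NP-hard to find a relaxed solution of SD-COVER of size at most $(1-\varepsilon)\ln(1/\delta)\cdot\mathrm{OPT}$. This holds even if $|Pos|=1$ and $1/\delta$ is at most linear in the number of nodes.*

## Methods

### Multiplicative submodularity of infections

For a set $W$ of people, let $N_W(S)$ be the number infected and let $\sigma_W(S)=\mathbb E\,N_W(S)$. The functions $g$ and $f$, and their restrictions to a single day, are of this form.

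**Theorem 2.** *Let $\theta\in[0,1]$.*

*(a) If $p$ is $\theta$-concave, then in every load sharing instance each $\alpha(v,\cdot)$ is $\theta$-submodular. Hence $\sigma_W$ is monotone and, with $0/0=0$,*

$$\Gamma_{\sigma_W}(A,B)\ \ge\ \theta\sum_{v\in W}\frac{\Pi_{\alpha(v,\cdot)}(A,B)}{1-\theta\,\alpha(v,A\cap B)}. \tag{4}$$

*(b) If $\theta>0$, $p$ is $\theta$-concave, and $\lambda>0$ satisfies $e^{-\lambda|W|}\ge1-\theta$, then*

$$\sigma_{W,\lambda}(S)=-\lambda^{-1}\ln\mathbb E\,e^{-\lambda N_W(S)}$$

*is monotone and submodular.*

*(c) Conversely, if $p(0)=0$ and every $\alpha(v,\cdot)$ is $\theta$-submodular in every instance with dose response $p$, then $p$ is $\theta$-concave.*

The theorem of Jang et al. is (4) with $\theta=0$. Part (c) shows that the best parameter can be read off from $p$. In particular, no $\theta>0$ is possible for the truncated linear response.

Part (b) gives a submodular objective that controls the lower tail. By Markov's inequality, $N_W(S)\ge\sigma_{W,\lambda}(S)-\lambda^{-1}\ln(1/\gamma)$ with probability at least $1-\gamma$.

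### Networks with feedback

Unrolling (1) in time gives an acyclic threshold network, so parts (a) and (b) follow from a more general statement.

**Theorem 3.** *Let $\theta\in[0,1]$. Suppose that every local function of a threshold network is $\theta$-submodular, and that $p_v$ is conditionally $\theta$-submodular whenever $v$ lies on a directed cycle. Then $S\mapsto\mathbb E\,w(X(S))$ is $\theta$-submodular for every $\theta$-submodular $w$.*

At $\theta=0$ this is the Mossel–Roch theorem. At $\theta=1$ it implies that, on every directed graph, log-supermodularity of all $1-p_v$ gives log-supermodularity of all $1-\alpha(v,\cdot)$.

No live edge representation is required. For example, $p_v(X)=1-(3/4)^{\min\{|X|,2\}}$ on three in-neighbors is $1$-submodular but not AD-$3$, so it has no such representation. The theorem also covers a cyclic, steady-state version of load sharing. There each person's threshold is drawn only once and $p_v(X)=p(\sum_{u\in X}c_{uv})$, with $c_{uv}\ge0$ and $p$ being $1$-concave.

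The proof works with $H=1-\theta w$. Activating one node lowers $H$ by at most a fraction $\theta$, which is exactly what a $\theta$-submodular local function can absorb. On cycles, thresholds are reused and this argument cannot simply be iterated. We instead split each input into copies that affect one function each. A seed common to both source sets is removed by conditioning, as in van den Berg and Kahn (2001). When there is no common seed, we disable one node and use the bound $H\ge1-\theta$ to control the resulting error.

### Completeness of the family

A *scale* is a continuous, strictly increasing $\psi:[0,1]\to[0,\infty]$ with $\psi(0)=0$. No smoothness is assumed.

**Theorem 4.** *Let $\psi$ be a scale.*

*(a) The following are equivalent:*

1. *whenever $\psi\circ p$ is concave, every $\psi(\alpha(v,\cdot))$ is submodular in every load sharing instance with dose response $p$;*
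2. *$\psi=c\,\psi_\theta$ for some $c>0$ and $\theta\in[0,1]$.*

*(b) If $\psi$ is not linear, there is an acyclic threshold network in which every $\psi\circ p_v$ is additive, but some $\psi(\alpha(v,\cdot))$, restricted to sets of inputs, is finite and not AD-$3$.*

Monotone additive functions are AD-$k$ for every $k$. So for $k\ge3$, the theorem of Chen (2026) has no analogue on a nonlinear scale.

### Algorithm for SD-COVER

For $1$-concave $p$, we can run the greedy algorithm on the logarithms of the miss probabilities. Define

$$D(S)=\sum_{v\in Pos}\max\Big\{0,\ \ln\frac{1-\alpha(v,S)}{\delta}\Big\}.$$

Let $\hat D$ be an estimate of $D$ from fresh simulations, with additive accuracy $\varepsilon/(8|C|)$.

> **Algorithm 1: LogGreedySD**
> **Input:** a load sharing instance, $Pos$, $\delta$, $\varepsilon$
> **Output:** a source set $S$
> 1. $S\leftarrow\emptyset$
> 2. **while** $S\ne C$ and $\hat D(S)>1/2$, add to $S$ the candidate $s\notin S$ minimizing $\hat D(S\cup\{s\})$
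> 3. **return** $S$

**Theorem 5.** *Let $p$ be $1$-concave and $\varepsilon\in(0,1/2]$. With probability at least $9/10$, LogGreedySD returns a relaxed solution of size at most*

$$\Big\lceil\frac{\mathrm{OPT}}{1-\varepsilon}\,\ln\Big(4\,|Pos|\ln\frac1\delta\Big)\Big\rceil .$$

*The number of simulations is polynomial in $|C|$, $|Pos|$, $1/\delta$ and $1/\varepsilon$.*

Theorems 1 and 5 thus separate the two responses discussed by Jang et al., the truncated linear and the exponential.

## Related Works

**Local-to-global submodularity:** Mossel and Roch (2010) proved a conjecture of Kempe, Kleinberg, and Tardos (2003) by coupling, and Jang et al. (2023) adapted the technique to load sharing. Chen et al. (2022) and Chen (2026) showed that AD-$k$ local functions give AD-$k$ activation probabilities. Theorem 3 strengthens the case $k=2$ in a different direction, by bounding the size of the second differences.

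**Conditional correlation inequalities:** Belitsky et al. (1997) proved log-supermodularity of avoidance probabilities for contact processes and oriented percolation. Van den Berg and Kahn (2001) and van den Berg, Häggström, and Kahn (2006) treated percolation on general graphs. Inequality (17) of the latter paper is the independent cascade case of Theorem 3 with $\theta=1$ and a single target. Our conditioning step and our use of the four functions theorem come from these two papers. Liggett (2006, Section 5, Fact II) showed that spin systems with increasing submodular birth rates and constant death rates preserve positive, decreasing, log-supermodular functions. His one-site computation is Lemma 2 below at $\theta=1$.

**Scales:** The composition law $u+u'-\theta uu'$ is that of the $\lambda$-measures of Sugeno (1974). The functional equation in the proof of Theorem 4 is the classical one for translation-invariant means (Nagumo 1930). Our step is to derive it from submodularity.

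## Conclusion

The submodularity theorem for load sharing extends to the scales $\psi_\theta$, $\theta\in[0,1]$, and up to constant factors to no others. The same inequalities hold on acyclic threshold networks for all $\theta$, and on all networks for $\theta\in\{0,1\}$. For $0<\theta<1$, our proof needs conditional $\theta$-submodularity at nodes on cycles. We do not know whether plain $\theta$-submodularity suffices there.

## Technical Appendix

We write $S+v$ for $S\cup\{v\}$ and omit braces around small sets.

### Two-layer instances

The negative results use sources, intermediate people called *relays*, and one target.

**Lemma 1.** *Let $p(0)=0$, and fix doses $a_{su},x_u,b_s\ge0$ for sources $s$ and relays $u$. For all large $q$ there is a load sharing instance in which the relays have independent indicators $I_u$ with means $p(\sum_{s\in S}a_{su})$, and the target has load*

$$\sum_{s\in S}b_s+\sum_ux_uI_u+\frac1{2q}\sum_u\sum_{s\in S}x_ua_{su} \tag{5}$$

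*at the observation time.*

*Proof.* Take $d=1/2$ and give each chosen source load $q$ at time $0$. The contacts are as follows, with no contact for a zero dose.

- At time $0$, source $s$ passes a fraction $a_{su}/q$ to relay $u$. If $b_s>0$, it also passes a fraction $1/4$ to a private location.
- At time $1$ there are no contacts. Put $I_u=I_u(1)$.
- At time $2$, relay $u$ holds $qI_u+\frac12\sum_{s\in S}a_{su}$ and passes a fraction $x_u/q$ to the target. The location of $s$ holds $q/8$ if $s\in S$, and passes a fraction $8b_s/q$ to the target.

Set all reverse fractions to $1/q$. They carry nothing, because each receiver has zero load at the time of contact. For large $q$, the outgoing fractions at each node sum to at most $1/2$. The load of the target at time $3$ is (5). ∎

### Proof of Theorem 1

For every $\varepsilon'>0$, Set Cover on $N$ elements is NP-hard to approximate within $(1-\varepsilon')\ln N$ (Dinur and Steurer 2014). Given an instance with $n$ sets, apply Lemma 1 with a source for each set and a relay for each element. Put $a_{su}=1$ if $u\in s$ and $a_{su}=0$ otherwise. Put $x_u=1/N$ and $b_s=0$.

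The value $q=2Nn$ satisfies the constraints on outgoing fractions, and makes the last term of (5) at most $1/(2N)$. So a cover infects the target surely, and any other set misses it with probability at least $1/(2N)$.

With $\delta=1/(5N)$, both the solutions and the relaxed solutions are exactly the covers. For large $N$ we have $(1-\varepsilon)\ln(5N)\le(1-\varepsilon/2)\ln N$, which proves the theorem. ∎

### Proof of Theorem 3

Fix $\theta\in(0,1]$ until the last step. Let $\mathcal H$ be the class of positive, nonincreasing, log-supermodular set functions with values in $[1-\theta,1]$.

We use the two-point case of the four functions theorem (Ahlswede and Daykin 1978). If nonnegative functions on $\{0,1\}$ satisfy $F_1(e)F_2(e')\le F_3(e\vee e')F_4(e\wedge e')$ for all $e,e'$, then $(\sum F_1)(\sum F_2)\le(\sum F_3)(\sum F_4)$.

**Lemma 2.** *Let $H\in\mathcal H$, let $v\in V$, and let $h$ be $\theta$-submodular. Then $G(S)=(1-h(S))H(S)+h(S)H(S+v)$ belongs to $\mathcal H$.*

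*Proof.* For $x\in[0,1]$, put

$$G(S,x)=(1-x)H(S)+xH(S+v)=H(S)(1-xr_S),\qquad r_S=1-\frac{H(S+v)}{H(S)}.$$

This is nonincreasing in both arguments, so $G$ is nonincreasing and has the required range. We have $0\le r_S\le\theta$ and $r_S<1$. By log-supermodularity, $r_S$ is nonincreasing in $S$.

Fix $A,B$, labelled so that $x=h(A)\ge y=h(B)$. Put $I=A\cap B$, $J=A\cup B$, $i=h(I)$ and $j=h(J)$. Write $S^0=S$, $S^1=S+v$, $\mu_x(0)=1-x$ and $\mu_x(1)=x$. For $e,e'\in\{0,1\}$,

$$\mu_x(e)\mu_y(e')\le\mu_x(e\vee e')\mu_y(e\wedge e'),\qquad H(A^e)H(B^{e'})\le H(J^{e\vee e'})H(I^{e\wedge e'}).$$

The first inequality uses $x\ge y$. The second uses (3), monotonicity, and $A^e\cap B^{e'}\supseteq I^{e\wedge e'}$. Multiplying them and applying the four functions theorem gives

$$G(A,x)\,G(B,y)\le G(J,x)\,G(I,y). \tag{6}$$

Next,

$$\frac{G(J,j)}{G(J,x)}=\frac{1-jr_J}{1-xr_J}\ \ge\ \frac{1-jr_I}{1-xr_I}\ \ge\ \frac{1-yr_I}{1-ir_I}=\frac{G(I,y)}{G(I,i)}.$$

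The first inequality holds because $j\ge x$ and $r_J\le r_I$. The second holds because $r_I\le\theta$, so that $h$ is $r_I$-submodular. Combining this with (6) gives $G(A)G(B)\le G(J)G(I)$. ∎

**Lemma 3.** *If every $p_v$ is conditionally $\theta$-submodular and $H\in\mathcal H$, then $Z(S)=\mathbb E\,H(X(S))$ belongs to $\mathcal H$.*

*Proof.* Clearly $Z$ is positive and nonincreasing, with values in $[1-\theta,1]$. By positivity, it remains to prove

$$Z(S+a)\,Z(S+b)\le Z(S+a+b)\,Z(S) \tag{7}$$

for distinct $a,b\notin S$.

*Normalization.* Suppose $c=p_u(\emptyset)>0$. Replace $p_u$ by $(p_u-c)/(1-c)$, or by $0$ if $c=1$, and let $Z'$ belong to the new network. Conditional $\theta$-submodularity is preserved, since for $c<1$ both sides of its inequality are divided by $(1-c)^2$. Conditioning on whether $U_u\le c$ gives

$$Z(S)=(1-c)Z'(S)+cZ'(S+u).$$

By Lemma 2 with $h\equiv c$, if $Z'\in\mathcal H$ then $Z\in\mathcal H$. So we may assume that $p_v(\emptyset)=0$ for all $v$. Then $Z(\emptyset)=H(\emptyset)$.

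*Outer induction.* We induct on the number of non-inputs. If there are none, then $Z=H$. For a non-input $u$, let $Z^u$ belong to the network with $p_u$ replaced by $0$. Then

$$Z^u\in\mathcal H,\qquad Z^u\ge Z,\qquad Z^u(S)=Z(S)\ \text{ if } u\in S \text{ or } S=\emptyset, \tag{8}$$

where the first statement is the induction hypothesis.

*Splitting.* Call the network, together with $H$, *split* if each input affects at most one of the functions $H$ and $p_v$, $v\in V$. To split a network, replace each input $s$ by a copy $s_H$ and a copy $s_v$ for each non-input $v$. Let each function read its own copy in place of $s$.

This only renames variables and adds unused ones. So it preserves the hypotheses and the number of non-inputs. The old $Z$ is the new one composed with the map that replaces each input by all its copies, and this map preserves unions and intersections. It therefore suffices to treat split networks. For these we use an inner induction on the number of inputs.

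*Case 1: $S$ contains a non-input $u$.* Then $Z=Z^u$ on all four sets in (7), and (8) applies.

*Case 2: $S$ contains an input $s$.* Delete $s$, replace each function $F$ among $H$ and the $p_v$ by $F(\cdot+s)$, and normalize. Either the result has fewer non-inputs, or it is split with the same non-inputs and fewer inputs. One of the induction hypotheses applies. By the normalization step, $R\mapsto Z(R+s)$ belongs to $\mathcal H$, which gives (7).

*Case 3: $S=\emptyset$.* For a non-input $u\neq b$, (8) gives

$$Z(u,b)\,H(\emptyset)\ \ge\ Z(u)\,Z^u(b). \tag{9}$$

If $a$ is a non-input, then (7) follows from (9) with $u=a$ and from $Z^a\ge Z$. By symmetry, we may assume that $a$ and $b$ are both inputs.

Suppose $a$ affects no local function. Then $X(a,b)=X(b)+a$, $a\notin X(b)$, and $Z(a)=H(a)$. Taking expectations in $H(X(b)+a)H(\emptyset)\ge H(X(b))H(a)$ proves (7).

Otherwise $a$ affects exactly one local function $p_u$, and does not affect $H$. Put

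$$c=p_u(a),\qquad r=\frac{Z(u)}{H(\emptyset)}\ge1-\theta,\qquad \Delta=Z^u(b)-Z(b)\ge0 .$$

Starting from $a$, nothing happens unless $U_u\le c$. Therefore

$$Z(a)=(1-c+cr)\,H(\emptyset). \tag{10}$$

Let $Y$ be the final set from $b$ when $p_u$ is replaced by $0$, and let $E=H(Y)-H(X(u,b))\ge0$. The pair $(Y,E)$ is independent of $U_u$. Starting from $b$, node $u$ joins exactly when $U_u\le p_u(Y)$. Starting from $\{a,b\}$, it joins exactly when $U_u\le p_u(Y+a)$. Hence

$$\mathbb E[E]=Z^u(b)-Z(u,b),\qquad \mathbb E[p_u(Y)E]=\Delta,\qquad Z(a,b)=Z^u(b)-\mathbb E[p_u(Y+a)E].$$

Inequality (2) for the disjoint sets $Y$ and $\{a\}$ gives $p_u(Y+a)\le c+(1-\theta c)p_u(Y)$. Inequality (9) gives $Z(u,b)\ge rZ^u(b)$. It follows that

$$\begin{aligned}
Z(a,b)&\ge Z^u(b)-c\big(Z^u(b)-Z(u,b)\big)-(1-\theta c)\Delta\\
&\ge(1-c+cr)\,Z^u(b)-(1-\theta c)\Delta\\
&=(1-c+cr)\,Z(b)+c\,(r-1+\theta)\,\Delta\\
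&\ge(1-c+cr)\,Z(b).
\end{aligned}$$

By (10), this is (7). ∎

*Completion for $\theta>0$.* Order the strongly connected components $C_1,\dots,C_m$ so that arcs between them go forward. Let $X_i$ be the final-set map when every local function outside $C_i$ is replaced by $0$. These random maps are independent. Also $X=X_m\circ\cdots\circ X_1$, because no local function depends on a later component. With $(K_iH)(S)=\mathbb E\,H(X_i(S))$, we get

$$\mathbb E\,H(X(S))=(K_1K_2\cdots K_mH)(S).$$

Each $K_i$ preserves $\mathcal H$. This follows from Lemma 2 with $h=p_v$ if $C_i=\{v\}$, and from Lemma 3 otherwise.

For $\eta\in(0,1)$, the function $w$ is $(1-\eta)\theta$-submodular, so $H=1-(1-\eta)\theta w$ belongs to $\mathcal H$. Letting $\eta\to0$ shows that $1-\theta\,\mathbb E\,w(X(S))$ is nonincreasing and log-supermodular.

*Completion for $\theta=0$.* Replace $p_v$ by $(1-\eta)p_v+\eta(1-2^{-|X\setminus\{v\}|})$, and $w$ by $(1-\eta)w+\eta(1-2^{-|X|})$. Each new function $F$ is less than $1$. For each pair $A,B$, either $\Gamma_F>0$ or $\Gamma_F=\Pi_F=0$.

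There are finitely many pairs, so all the new functions are conditionally $\theta'$-submodular for some $\theta'>0$. The perturbed expectation is therefore monotone and submodular. As $\eta\to0$, the perturbed and original processes, run with the same thresholds, agree with probability tending to $1$. ∎

### Proof of Theorem 2

Form a network with an input for each candidate source and a node $(y,t)$ for each indicator $I_y(t)$ of a person. Solving (1) expresses $L_y(t)$ as a nonnegative additive function $\ell_{y,t}$ of the set of chosen sources and earlier infections. Give $(y,t)$ the local function $p\circ\ell_{y,t}$. This network is acyclic, and by induction on $t$ it has the law of the load sharing process.

If $\theta>0$ and $h=1-\theta p$ is log-convex, then

$$h(z+x)\,h(z+x')\le h(z)\,h(z+x+x')\qquad(z,x,x'\ge0). \tag{11}$$

Take $z,x,x'$ to be the values of $\ell_{y,t}$ on $A\cap B$, $A\setminus B$ and $B\setminus A$. Then (11) says that each local function is $\theta$-submodular. For $\theta=0$, concavity gives the additive version of (11). So Theorem 3 applies.

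(a) Let $w_v(X)$ indicate that $X$ contains a node at which $v$ counts as infected. The function $1-w_v$ satisfies (3), so $w_v$ is $1$-submodular and hence $\theta$-submodular. By Theorem 3, $\alpha(v,\cdot)$ is $\theta$-submodular. Dividing in (2) and summing over $v\in W$ gives (4).

(b) The function $N=\sum_{v\in W}w_v$ is monotone and submodular. Thus $w=(1-e^{-\lambda N})/\theta$ is monotone, takes values in $[0,1]$, and satisfies (3). By Theorem 3, $\mathbb E\,e^{-\lambda N_W(S)}$ is nonincreasing and log-supermodular.

(c) Use Lemma 1 with no relays and three sources with direct doses $z,x,x$. Monotonicity of $\alpha$ shows that $p$ is nondecreasing. Inequality (2) gives midpoint concavity of $p$ if $\theta=0$, and $h(z+x)^2\le h(z)h(z+2x)$ if $\theta>0$.

A monotone midpoint-convex function is convex. Applied to $-p$ or to $\ln h$, this proves the claim unless $h$ has a zero. In that case, taking $z=0$ shows that $h(2x)=0$ implies $h(x)=0$. Then $h$ vanishes on $(0,\infty)$ and is again log-convex. ∎

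### Proof of Theorem 4

In (a), statement 2 implies statement 1 by Theorem 2(a).

For the remaining claims, put $\Lambda=\psi(1)$ and $p(z)=\psi^{-1}(\min\{z,\Lambda\})$. Then $p$ is continuous, $p(0)=0$, and $\psi\circ p$ is concave.

A *relay network* has inputs $s$, a relay $u$ and a target $v$, with

$$p_u(X)=p(a(X)),\qquad p_v(X)=p\big(b(X)+x\,\mathbf 1[u\in X]\big).$$

Here $a$ and $b$ are nonnegative additive doses on the inputs, and the total dose at each node is less than $\Lambda$. Thus $\psi\circ p_u$ and $\psi\circ p_v$ are additive, and for a set $S$ of inputs,

$$\alpha(v,S)=\big(1-p(a(S))\big)\,p(b(S))+p(a(S))\,p(b(S)+x)<1 .$$

By Lemma 1, this is a limit of load sharing infection probabilities as $q\to\infty$. So statement 1 implies:

$(\ast)$ In every relay network, $\psi(\alpha(v,\cdot))$ is submodular on sets of inputs.

We show that $(\ast)$ implies statement 2.

*Step 1: a functional equation.* Fix $x,y>0$ with $x+y<\Lambda$, and let

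$$G(s)=\psi\big((1-s)p(y)+s\,p(x+y)\big)-\psi\big(s\,p(x)\big),\qquad s\in[0,1].$$

For $0\le s\le s'<1$, let two inputs give the relay doses $\psi(s)$ and $\psi(s')-\psi(s)$, and let a third give the target dose $y$. The marginal value of the third input is $G(s)$ given the first, and $G(s')$ given the first two. So $G$ is nonincreasing on $[0,1)$. It is continuous on $[0,1]$ and $G(0)=G(1)=y$. Hence $G\equiv y$.

For $0<z\le x$, take $s=p(z)/p(x)$. The identity $G(s)=y$ becomes

$$\frac{p(z+y)-p(y)}{p(z)}=\frac{p(x+y)-p(y)}{p(x)}.$$

This ratio is therefore a number $r(y)>0$ that does not depend on $z\in(0,\Lambda-y)$.

*Step 2: solving it.* Exchanging $y$ and $z$ in $p(z+y)=p(y)+r(y)p(z)$ gives

$$\frac{1-r(y)}{p(y)}=\frac{1-r(z)}{p(z)}\qquad(y,z>0,\ y+z<\Lambda).$$

Any two points of $(0,\Lambda)$ can be compared with a small third point, so this ratio is a constant $\theta\in\mathbb R$. Since $1-\theta p(y)=r(y)>0$ and $p(y)\to1$ as $y\to\Lambda$, we have $\theta\le1$. Moreover,

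$$p(y+z)=p(y)+p(z)-\theta\,p(y)p(z).$$

Define $\psi_\theta$ for negative $\theta$ by the same formula as before. Then $\psi_\theta\circ p$ is continuous, strictly increasing and additive on $[0,\Lambda)$, so it is linear. Hence $\psi=c\,\psi_\theta$ with $c>0$. Rescaling the doses, we may assume $c=1$.

*Step 3: the sign of $\theta$.* Take $b=0$ and $\beta=p(x)\in(0,1)$. If the relay receives total dose $z$, then $\psi(\alpha)$ equals

$$\chi(z)=-\theta^{-1}\ln\big(1-\beta+\beta e^{-\theta z}\big)\qquad(\theta\ne0).$$

Differentiation gives

$$\chi''(0)=-\theta\beta(1-\beta),\qquad \chi'''(0)=\theta^2\beta(1-\beta)(1-2\beta).$$

If $\theta<0$, two inputs with small equal doses violate submodularity. So $\theta\in[0,1]$, which proves (a).

For (b), let $\psi$ be nonlinear. If $(\ast)$ fails, some relay network already violates AD-$2$. If $(\ast)$ holds, then $\psi=c\,\psi_\theta$ with $\theta>0$. Taking $\beta=3/4$ makes $\chi'''(0)<0$. Three inputs with small equal doses then have a negative third difference, which violates AD-$3$. ∎

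### Proof of Theorem 5

Put $m=|Pos|$, $n=|C|$, $\ell=\ln(1/\delta)$ and $\eta=\varepsilon/(8n)\le1/16$. We have

$$m\ell-D(S)=\sum_{v\in Pos}\min\{\ell,\,-\ln(1-\alpha(v,S))\}.$$

By Theorem 2(a), each summand is a truncation of a monotone submodular function, and so is monotone and submodular. Also $D(\emptyset)\le m\ell$, and $D$ vanishes on an optimal set. If $D(S)>0$, some element $s\notin S$ of that set therefore satisfies $D(S+s)\le(1-1/\mathrm{OPT})D(S)$.

Each term of $D$ is a $(1/\delta)$-Lipschitz function of $\alpha(v,S)$. So it suffices to estimate each $\alpha(v,S)$ within $\eta\delta/m$. There are at most $(n+1)^2$ evaluations of $\hat D$. By Hoeffding's inequality and a union bound, $O\big((m/(\eta\delta))^2\ln(2mn)\big)$ simulations per evaluation make all of them accurate to $\eta$ with probability at least $9/10$. Assume that they are.

Whenever the loop runs, $D(S)>1/2-\eta>1/4$. Since $\mathrm{OPT}\le n$, the chosen candidate $s$ satisfies

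$$D(S+s)\le\Big(1-\frac1{\mathrm{OPT}}\Big)D(S)+2\eta\le\Big(1-\frac{1-\varepsilon}{\mathrm{OPT}}\Big)D(S).$$

So the loop runs at most $\lceil\mathrm{OPT}\ln(4m\ell)/(1-\varepsilon)\rceil$ times.

At termination, either $S=C$ and $D(S)=0$, or $D(S)\le1/2+\eta<\ln2$. In both cases every term of $D(S)$ is less than $\ln 2$, so $1-\alpha(v,S)\le2\delta$ for all $v\in Pos$. ∎
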